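# Routing Alone Suffices: An Optimal Scaling Law for Structural Mixtures of Frozen Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE routes each token through a tree of low-rank experts. Its number of trees, $\Gamma$, is doubly exponential in the depth, and has been proposed as a measure of capacity. Counting trees, however, does not say which functions they compute. We prove that $\Gamma$ governs the approximation error, even when no weight is trained. Fix the token dimension, draw the weights of a ReLU S'MoRE from suitably scaled Gaussians, and freeze them. With high probability, changing only the tree changes the output by any prescribed bounded two-layer ReLU network of width $N$, up to uniform error $\Gamma^{-c/N}$. This holds for $N$ up to order $\log\Gamma/\log\log\Gamma$, and no model with $\Gamma$ routings does better except in the constant $c$. Thus accuracy $\varepsilon$ takes only $O(\log N+\log\log(1/\varepsilon))$ layers of rank-one experts. Reproducing all these routings with a flat mixture requires $\Gamma^{\Omega(1)}$ experts, even with real gates. For typical affine experts and sufficiently large rank, the error is optimal up to a constant factor.

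## 1 Introduction

A Mixture-of-Experts (MoE) layer is often judged by how many ways it can route a token. The S'MoRE architecture of Zeng et al. [1] pushes this count very far. It has $L$ layers of $s$ low-rank experts, and each selected expert selects $f$ children in the layer below. The number of resulting trees is

$$\Gamma=\binom sf^{(f^L-1)/(f-1)},\qquad\text{so}\qquad \log\Gamma=\Theta(f^L).$$

Zeng et al. exhibit weights for which all these trees have different outputs, and call the number of outputs *structural flexibility*. They interpret it as the emulation of exponentially many experts, and hypothesize that it is a factor in MoE scaling.

Their theorem leaves both points open. Its proof sets the low-rank matrices to zero, so every tree computes a constant function. Moreover, distinct outputs need not come close to anything one wants to compute. To emulate a class of experts, the trees must *cover* that class. We ask whether they do, and at what resolution.

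**Proposed work.** We prove that the trees of a random, frozen S'MoRE cover the class of width-$N$ ReLU experts at resolution

$$\varepsilon=\Gamma^{-\Theta(1/N)}.$$

We keep the layer dimensions, the fixed fanout and the binary gates of the analysis in [1], and use plain ReLU as the activation. The result allows $s=3$, $f=2$ and rank $r=1$. It determines the necessary depth up to an additive constant, and it gives nearly entropy-optimal approximation of Hölder functions. We also show that the law fails if the nonlinearity or the branching is removed, or if all weights are tied across layers.

## 2 Background and Related Work

**Expressivity of MoE.** Theorem 3.4 of [1] and its counterpart for DAG-MoE [2] show that suitable aggregators encode the routing structure injectively. DAG-MoE can also simulate dynamic programs with designed weights. For flat layers, Boix-Adserà and Rigollet [3] separate models of different granularity, and Su et al. [4] count linear regions. These works do not give an approximation rate for routing over fixed experts.

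**Strong lottery tickets.** The closest results approximate a target by pruning a random network [5, 6, 7]. Pensia et al. [6] achieve logarithmic overparameterization in width through the random subset-sum theorem [8]. Without weight reuse, counting forces $\Omega(N\log(1/\varepsilon))$ random weights for small $\varepsilon$. A routing tree reuses its weights. We make the same order of discrete choices but need only $O((\log N+\log\log(1/\varepsilon))^3)$ random weights. The choices are also coarser, since a tree cannot remove a single weight or neuron.

**Reusing fixed blocks.** Bai et al. [9] study masks over repeated random layers empirically. Cai [10] constructs a finite vocabulary of maps whose compositions are universal. A sequence over a fixed vocabulary must have length at least proportional to the metric entropy of the target class. Our trees have depth logarithmic in that entropy, and their blocks are random.

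**Random projections.** Our main tool comes from geometric measure theory. Kaufman [11] studied projections through energy integrals. Peres and Schlag [12] used Sobolev bounds to show that projections have nonempty interior. The estimate on pairs that drives such arguments is called transversality; see also [13]. We prove transversality for nonlinear expert trees, and then turn the resulting control of one neuron into control of a whole network.

### 2.1 Preliminaries

**S'MoRE formulation.** Fix $d,r\ge1$ and $2\le f<s$. Tokens lie in the unit ball $X\subset\mathbb R^d$. Let $\sigma$ be ReLU and let $d_\ell=\ell sr$. Expert $n\in[s]$ of layer $\ell\in\{0,\dots,L-1\}$ has weights $A^n_\ell\in\mathbb R^{r\times d}$, $B^n_\ell\in\mathbb R^{d_{\ell+1}\times r}$ and $b^n_\ell\in\mathbb R^{d_{\ell+1}}$. The layer also has a matrix $W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$.

A tree of height $0$ is empty. A tree $T$ of height $\ell+1$ is a set $\mathcal N\subset[s]$ of size $f$, together with a tree $T_n$ of height $\ell$ for each $n\in\mathcal N$. It computes

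$$z(T,x)=\sum_{n\in\mathcal N}\sigma\big(\eta B^n_\ell A^n_\ell x+W_\ell\, z(T_n,x)+b^n_\ell\big).\tag{1}$$

A tree of height $L$ outputs $S_T(x)=\lambda\,\Pi z(T,x)$, where $\Pi\in\mathbb R^{d\times d_L}$ is the final projection. Equation (1) is the propagation rule, with biases, used in the proof of Theorem 3.4 of [1].

**Initialization.** All weights are independent centered Gaussians. The entries of $A,B,b$ have variance $1$, those of $W_\ell$ have variance $\gamma^2/d_\ell$, and those of $\Pi$ have variance $1/d_L$. The numbers $\eta,\lambda$ are the initialization scales of $A$ and $\Pi$. Let $\Phi_1$ be the probability that a standard Gaussian exceeds $1$, and put $\beta=\Phi_1^s/2$. Throughout, $\gamma>0$ is any constant satisfying

$$2f(24f\gamma)^2\le\beta/2.\tag{2}$$

**Target experts.** Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the supremum over $X$. The target class is

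$$\mathcal E_N=\Big\{x\mapsto\sum_{j=1}^N u_j\,\sigma\big(a_j\cdot(1,x)\big):\ u_j\in\mathbb R^d,\ a_j\in\mathbb R^{d+1},\ |u_j|,|a_j|\le1\Big\}.$$

Since $v=\sigma(v)-\sigma(-v)$, it includes every LoRA expert of rank at most $N/2$ and operator norm at most $1$.

Constants $c,C>0$ may depend on $d,s,f,r,\gamma$ and on a failure probability $\delta$. They never depend on $L$ or $N$.

## 3 The Structural Scaling Law

### 3.1 Model Capacity

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $L\ge C$ and $1\le N\le f^L/(CL)$, and set $\eta=(N/f^L)^6$. For a suitable deterministic $\lambda\le L^{CL}$, with probability at least $1-\delta$ there is a tree $T_0$ such that*

$$\sup_{g\in\mathcal E_N}\ \min_T\ \big\|S_T-S_{T_0}-g\big\|_\infty\le\Gamma^{-c/N}.$$

The weights, the scales and $T_0$ are the same for all targets. Subtracting $S_{T_0}$ makes the adapter start at zero, as LoRA does. Such centering and output scaling are familiar from lazy training [14]. Here the weights do not move at all.

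**Proposition 3.2.** *Every family of $\Gamma$ functions has worst-case error at least $\Gamma^{-1/N}/(8N)$ on $\mathcal E_N$. In the range of Theorem 3.1, with $C$ large enough, this is at least $\Gamma^{-2/N}$.*

So no choice of fixed weights, and no other architecture with $\Gamma$ routings, improves the order of the exponent. For typical affine experts we obtain the exact exponent. Put $m_0=d(d+1)$ and $\hat x=(1,\eta x)$.

**Theorem 3.3.** *Fix $\delta\in(0,1)$ and a sufficiently large rank $r$. Let $L\ge C$, $\eta=f^{-6L}$ and $\lambda=1$. With probability at least $1-\delta$ there is a ball $\mathcal B\subset\mathbb R^{d\times(d+1)}$ of radius $c$ with the following property. For all $H\in\mathcal B$ outside a set of relative volume $\delta$, some tree satisfies $S_T(x)=H'\hat x$ on $X$, where*

$$|H-H'|\le C\,\Gamma^{-1/m_0}.$$

By volume, no set of $\Gamma$ points improves this by more than a constant factor.

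We outline the proof of Theorem 3.1 here. Appendix A contains all proofs.

*First*, two random subtrees rarely compute nearby affine maps. Each expert owns coordinates on which no other expert fires, and these carry a difference up to the root.

*Second*, a Gaussian projection of such a well-spread family has a Lipschitz density down to a doubly exponentially small scale. A Lipschitz density that is large at one point is positive on a ball. This gives a *programmable neuron*, whose weight vector we can set by choosing the subtree beneath it.

*Third*, the upper part of the tree contains many copies of this neuron. Their paths to the root send them in different output directions, so constantly many copies realize one target neuron.

*Finally*, programming the copies also disturbs other coordinates. The disturbance is exactly affine, and the remaining children of the root cancel it.

### 3.2 Parameter & Computation Efficiency

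Let $\varepsilon\le(8N)^{-2}$. By Theorem 3.1, the condition $f^L\ge CN\log(1/\varepsilon)$ suffices for accuracy $\varepsilon$. By Proposition 3.2, the condition $f^L\ge cN\log(1/\varepsilon)$ is necessary. The least sufficient depth is therefore

$$L=\log_fN+\log_f\log(1/\varepsilon)+O(1).$$

At this depth the model stores $sL$ experts and $O(L^3)$ weights. A forward pass makes $O(N\log(1/\varepsilon))$ expert calls, each costing $O(L^2)$ operations.

We next compare with a flat layer. Once its gate values are fixed, it applies a linear combination of its experts.

**Proposition 3.4.** *If the span of $M$ arbitrary maps $X\to\mathbb R^d$ approximates every member of $\mathcal E_1$ within $\varepsilon$, then $M\ge\lfloor(9\varepsilon)^{-1/2}\rfloor$. Consequently, on the event of Theorem 3.1 with $N=1$, a flat layer whose span approximates every $S_T$ within $\Gamma^{-c}$ has $\Gamma^{\Omega(1)}$ experts.*

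One flat expert per tree is clearly enough. In this sense the $sL$ experts of S'MoRE are worth $\Gamma^{\Theta(1)}$ flat ones.

The law also transfers to smoothness classes.

**Corollary 3.5.** *Let $0<\alpha<(d+3)/2$, and let $\mathcal H^\alpha$ be the unit ball of real $\alpha$-Hölder functions on $X$. For large $L$ and suitable deterministic $\eta,\lambda$, with probability at least $1-\delta$ there is a tree $T_0$ such that*

$$c\,(\log\Gamma)^{-\alpha/d}\le\sup_{g\in\mathcal H^\alpha}\min_T\|S_T-S_{T_0}-ge_1\|_\infty\le C\Big(\frac{\log\Gamma}{\log\log\Gamma}\Big)^{-\alpha/d}.$$

*Here the constants also depend on $\alpha$.*

### 3.3 Model Variants

**Proposition 3.6.** *The following statements hold for arbitrary weights, with or without centering.*

1. *If $\sigma$ is the identity, the worst-case error on $\mathcal E_1$ is at least $1/4$.*
2. *If $f=1$, accuracy $\varepsilon$ on $\mathcal E_N$ requires $L\ge N\log_s\frac1{8N\varepsilon}$.*
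3. *If the width is fixed and all of $A,B,b,W$ are shared across layers, the worst-case error on $\mathcal E_1$ is at least $\exp(-L^C)$ for $L\ge2$.*

The third variant still has $\Gamma$ trees, yet its error is far larger than $\Gamma^{-c}=\exp(-\Theta(f^L))$. Thus Theorem 3.1 does not follow from the number of routings alone.

## 4 Conclusion

With independent layers, structural flexibility sets the resolution at which routing approximates a class of experts. Random rank-one experts already attain the best order of the exponent, at a depth logarithmic in the description length of the target. This proves an approximation-theoretic form of the scaling hypothesis of [1]. Whether a learned router can find such trees remains open.

## Appendix A: Details of Theoretical Analysis

### A.1 Setup

An event is *likely* if its probability is at least $1-O(\delta)-o(1)$. The constant in $O(\delta)$ is absolute, and $o(1)\to0$ as $L\to\infty$, uniformly in $N$. We intersect a bounded number of likely events and rescale $\delta$ at the end.

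For a vector or matrix $Z$ with $d_\ell$ rows, put $\|Z\|=|Z|/\sqrt{d_\ell}$. Inner products of such vectors are normalized in the same way. For maps between layers, $\|\cdot\|$ is the induced operator norm.

Besides the Markov, Chebyshev, Chernoff and Paley–Zygmund inequalities, we use two standard Gaussian facts [17].

- An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. Its norm exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$.
- Suppose $M$ jointly Gaussian standard variables have pairwise $L^2$ distances at least $\theta$. Their maximum has mean at least $c\theta\sqrt{\log M}$ (Sudakov). It falls $u$ below its mean with probability at most $e^{-u^2/2}$.

**Regular layers.** The *private coordinates* of expert $n$ in layer $\ell$ are

$$I^n_\ell=\{i:\ b^n_{\ell,i}>1\text{ and }b^{n'}_{\ell,i}<-1\text{ for all }n'\ne n\}.$$

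Layer $\ell$ is *regular* if:

- (R1) $\|W_\ell\|\le3\gamma$;
- (R2) $|I^n_\ell|\ge\beta d_{\ell+1}$ for every $n$;
- (R3) $\|z(T,0)\|\le8f$ for every tree $T$ of height $\ell$.

Set $p=2m_0+5$. Note that (2) implies $3\gamma f\le1/2$.

**Lemma A.1.** *There is a constant $\ell_0$ with $\beta d_{\ell_0+1}\ge4(p+1)$ such that, with probability at least $1-\delta$, all layers $\ell\ge\ell_0$ are regular. If $r$ is large enough, one may take $\ell_0=0$.*

*Proof.* Regard the layers as an infinite sequence. Conditions (R1), (R2) and $\max_n\|b^n_\ell\|\le2$ fail at layer $\ell$ with probability at most $Ce^{-cd_{\ell+1}}$, with constants independent of $r$. When they hold, the maximum $\zeta_\ell$ of $\|z(T,0)\|$ over trees of height $\ell$ satisfies $\zeta_{\ell+1}\le\zeta_\ell/2+2f$.

By Borel–Cantelli, almost surely they hold for all large $\ell$, and then $\limsup\zeta_\ell\le4f$. This gives $\ell_0$. For large $r$ the failure probabilities sum to less than $\delta$, and $\zeta_0=0$ gives the last claim. ∎

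**Parameters.** Put $\nu=f^L/N\ge L$, so that $\eta=\nu^{-6}$. Let $q$ be a constant depending only on $d,f,\delta$, to be fixed in Stage 3 below. Let $h$ be the largest integer with $f^{L-h-q-2}\ge2N$. Then

$$c\nu\le f^h\le\nu,$$

and in particular $h\to\infty$. Set $t=h-\ell_0$ and $\rho=h^{-3}$. We have $\eta L^2\le\rho$.

**Three families of trees.** A node is identified by the sequence of experts leading to it from the root, which has depth $0$. In a *plain* tree every node selects $[f]$. In a *free* tree, each node of depth less than $t$ selects either $[f]$ or $[f-1]\cup\{f+1\}$, and all deeper nodes select $[f]$. We use the following families.

- $\mathcal U$ consists of the free trees of height $h$.
- $\mathcal V$ consists of trees of height $L$ whose root selects $[f]$. Expert $1$ carries the plain tree, and experts $2,\dots,f$ carry copies of one free tree of height $L-1$.
- $\mathcal A$ consists of all trees of height $L$. It is used only for Theorem 3.3, where we take $N=1$, $r\ge d$ and $\ell_0=0$.

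Below, $\mathcal T$ denotes any of these families.

**Affine parts.** Let $E^n_\ell=[\,b^n_\ell\ \ B^n_\ell A^n_\ell\,]$. Define matrices with $d+1$ columns recursively by

$$Z(T)=\sum_{n\in\mathcal N}D_n\big(E^n_\ell+W_\ell Z(T_n)\big),$$

where the diagonal $0/1$ matrix $D_n$ marks the positive coordinates of $b^n_\ell+W_\ell z(T_n,0)$. The first column of $Z(T)$ is $z(T,0)$.

Call $T$ *stable* if none of its preactivations vanishes anywhere on $X$. In that case $z(T,x)=Z(T)\hat x$ on $X$.

Define $Y_0=0$ and $Y_{\ell+1}=f\|W_\ell\|Y_\ell+\sum_n\|E^n_\ell\|$. Independence and $\mathbb E\|W_\ell\|\le2\gamma$ give $\mathbb EY_\ell\le C$. By induction, every tree of height $\ell$ satisfies

$$\|Z(T)\|\le Y_\ell,\qquad \|z(T,x)-z(T,0)\|\le\eta Y_\ell.$$

The same induction shows that a preactivation vector in layer $\ell$ stays within $\eta Y_{\ell+1}$ of its value at $x=0$. By Markov's inequality, with probability $1-O(1/L)$,

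$$\max_{\ell\le L}Y_\ell\le L^2.\tag{3}$$

**Lemma A.2.** *A fixed plain tree of height at most $L$, or a fixed member of $\mathcal T$, is stable with probability $1-o(1)$. It is therefore likely that at least half of $\mathcal T$ is stable.*

*Proof.* Counting identical subtrees once, such a tree has at most $C\nu^2$ scalar preactivations. At $x=0$ each has density at most $1/2$, because it contains an independent bias. Under (3), each moves by at most $\eta L^2\sqrt{d_L}$ on $X$. The failure probability is at most $O(1/L)+C\nu^2\eta L^{5/2}=o(1)$. Markov's inequality gives the second claim. ∎

### A.2 Transversality of Expert Trees

Let $\mathcal R_\ell$ be the event that layers $\ell_0,\dots,\ell-1$ are regular.

**Lemma A.3.** *Let $T,T'$ have height $\ell$. Suppose they share a node of depth $j\le\ell-1-\ell_0$ at which $T$ selects an expert $n$ that $T'$ does not. For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^d$, put $\kappa=\max\{|\xi_0|,|A^n_{\ell-1-j}\xi'|\}$. Conditionally on all the matrices $A$, if $\kappa>0$ then*

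$$\mathbb P\big(\mathcal R_\ell,\ \|(Z(T)-Z(T'))\xi\|\le u\big)\le C^{j+1}(u/\kappa)^p.$$

*Proof.* We begin with an elementary estimate. Let $I\subset[d']$ satisfy $|I|\ge\beta d'\ge4(p+1)$. Let $X_i$, $i\in I$, be independent with densities at most $2/\kappa$. Let $\Theta$ be the least normalized norm of a vector in $\mathbb R^{d'}$ that agrees with $(X_i)$ on at least half of $I$. We claim that

$$\mathbb E\,\Theta^{-p}\le C\kappa^{-p}.\tag{4}$$

If $\Theta\le u\kappa$, at most $\beta d'/4$ coordinates of a minimizer exceed $2u\kappa/\sqrt\beta$ in absolute value. So at least $|I|/4$ of the $X_i$ are at most this large. For $u\le\sqrt\beta/128$, this has probability at most

$$2^{|I|}(8u/\sqrt\beta)^{|I|/4}\le(128u/\sqrt\beta)^{p+1}.$$

Integration gives (4).

Now take a node on the path from the given node to the root. Suppose it selects in a regular layer $k$. At most $2f$ subtrees $U$ hang from this node in $T$ and $T'$ together. Call a coordinate $i$ *quiet* if $|(W_kz(U,0))_i|<1$ for all of them.

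By (R1), (R3) and (2), at most $2f(24f\gamma)^2d_{k+1}\le\beta d_{k+1}/2$ coordinates are not quiet. Hence at least half of each private set is quiet. On a quiet private coordinate, the owner is active whenever it is selected, and every other selected expert is inactive.

Let $\Delta$ be the difference between the values of $Z(\cdot)\xi$ for the two subtrees rooted at the current node. Write $w_i$ for the rows of $W_k$.

*At the given node*, let $U$ be the subtree of $T$ carried by expert $n$. For quiet $i\in I^n_k$, the coordinate $\Delta_i$ equals

$$X_i=b^n_{k,i}\xi_0+(B^n_kA^n_k\xi')_i+w_iZ(U)\xi.$$

Condition on the lower layers, on $W_k$ and on the set $I^n_k$. The $X_i$ for $i\in I_k^n$ are independent. A standard Gaussian conditioned to exceed $1$ has density at most $2$, and the second term is Gaussian with standard deviation $|A^n_k\xi'|$. So each $X_i$ has density at most $2/\kappa$. By (4), the expectation of $\|\Delta\|^{-p}$ on the event that layer $k$ is regular is at most $C\kappa^{-p}$.

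*At a higher node*, both trees select the expert $n'$ that continues the path. Let $\Delta^-$ be the difference one level down. For quiet $i\in I^{n'}_k$ we have $\Delta_i=w_i\Delta^-$. Given the lower layers and the biases, the variables $w_i\Delta^-$ are independent Gaussians with standard deviation $\gamma\|\Delta^-\|$. By (4), the conditional expectation of $\|\Delta\|^{-p}$ on the event that layer $k$ is regular is at most $C\|\Delta^-\|^{-p}$.

Iterate up to the root and apply Markov's inequality. ∎

Define the average over pairs

$$K(\xi)=\frac1{|\mathcal T|^2}\sum_{T,T'\in\mathcal T}\exp\Big(-\frac{\gamma^2}2\|(Z(T)-Z(T'))\xi\|^2\Big).$$

Put $\chi=2^{-f^{t-2d}}$ for $\mathcal U$ and $\mathcal V$, and $\chi=1/\Gamma$ for $\mathcal A$.

**Lemma A.4.** *There is a likely event $\mathcal G$, determined by the layers that $\mathcal T$ uses, such that for every $\xi\in\mathbb R^{d+1}$,*

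$$\mathbb E[\mathbf 1_{\mathcal G}K(\xi)]\le C(1+|\xi|)^{1-p}+C\chi.$$

*Proof.* Let $T,T'$ be independent and uniform in $\mathcal T$. It suffices to show, for unit $\xi$ and $0<u\le1$, that

$$\mathbb P\big(\mathcal G,\ \|(Z(T)-Z(T'))\xi\|\le u\big)\le Cu^{p-1}+C\chi.\tag{5}$$

Indeed, (5) is trivial for $u>1$. The lemma then follows from $K\le1$ and the identity $e^{-y^2/2}=\int_y^\infty ve^{-v^2/2}\,dv$.

The least singular value of a $d\times d$ standard Gaussian matrix is at most $u$ with probability at most $Cu$. This is because that event puts some row within $\sqrt d\,u$ of the span of the others. Call a depth *split* if the two trees share a node of that depth at which their selections differ.

*The families $\mathcal U$ and $\mathcal V$.* Work with the two underlying free trees. For each $k\le t$, consider all choices of $d$ experts from distinct layers among their top $k$ layers. There are at most $(ks)^d$ choices. Since $\sum_k(ks)^d2^{-k}<\infty$, with probability $1-\delta$ the following holds for all $k$ and all choices: the first rows of the chosen matrices $A$ form a matrix with least singular value at least $c2^{-k}$. Let $\mathcal G$ be the intersection of this event with $\mathcal R_\ell$, where $\ell$ is the height of the trees in $\mathcal T$.

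Fix $2d\le k\le t$. Every shared node has at least one shared child, and at an unsplit depth it has $f$. Suppose fewer than $d$ of the first $k$ depths are split. Then one of the depths $k-d,\dots,k-1$ is unsplit and has at least $f^{k-2d}$ shared nodes. Given the selections above them, these nodes agree independently with probability $1/2$. So this case has probability at most $d\,2^{-f^{k-2d}}$.

Otherwise take $d$ split depths below $k$. At each, take a shared node and an expert selected there by the first tree only. On $\mathcal G$, one of these experts has $\kappa\ge c2^{-k}$. Its choice depends only on the trees, on $\xi$ and on the matrices $A$, so Lemma A.3 applies. For $\mathcal V$ we apply it through expert $2$ of the root, at depth greater by one. The left side of (5) is therefore at most

$$d\,2^{-f^{k-2d}}+C^ku^p.$$

Choose $k=\min\{t,\ 2d+\lceil\log_f(p\log_2(2/u))\rceil\}$. The first term is at most $d(u^p+\chi)$. The second is at most $C(\log_2(2/u))^Cu^p\le Cu^{p-1}$.

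*The family $\mathcal A$.* Since $r\ge d$, with probability $1-\delta$ we have $|A^n_{L-1-j}\xi'|\ge c2^{-j}|\xi'|$ for all $n,j,\xi'$. Let $\mathcal G$ be the intersection of this event with $\mathcal R_L$.

The trees coincide with probability $1/\Gamma$. Their first split depth equals $j\ge1$ with probability at most $2^{-f^{j-1}}$. Lemma A.3 bounds the left side of (5) by

$$\Gamma^{-1}+Cu^p+\sum_{j\ge1}2^{-f^{j-1}}C^{j+1}u^p\le\chi+Cu^p.\qquad∎$$

### A.3 From Transversality to Covering

For $\mathcal T=\mathcal U$, let $G$ be one row of $W_h$. For the other two families, let $G=\Pi$. In each case $G$ is independent of the layers that $\mathcal T$ uses, and $GZ(T)$ lies in a space $\mathbb R^m$ with $m\le m_0$.

Fix a smooth probability density $\varphi$ on $\mathbb R^m$ that is positive exactly on the open unit ball. For $Q\subset\mathcal T$, put

$$F^\varepsilon_Q(y)=\frac1{|\mathcal T|}\sum_{T\in Q}\varepsilon^{-m}\varphi\Big(\frac{y-GZ(T)}\varepsilon\Big).$$

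Thus $F^\varepsilon_Q(y)>0$ exactly when some $T\in Q$ satisfies $|GZ(T)-y|<\varepsilon$. Set

$$\varepsilon_0=\chi^{1/(2m_0+3)},\qquad F_Q=F_Q^{\varepsilon_0}.$$

For $\mathcal U$ and $\mathcal V$ we have $\varepsilon_0\le e^{-c\nu}$. Write $\|F\|_{C^1}=\sup|F|+\sup|\nabla F|$.

**Lemma A.5.** *It is likely that the layers used by $\mathcal T$ have the following property. For every collection of disjoint subfamilies $Q$ chosen independently of $G$,*

$$\mathbb E_G\sum_Q\|F_Q\|_{C^1}^2\le C.$$

*Proof.* View a frequency $\Xi\in\mathbb R^m$ as a matrix with $d+1$ columns. Let $\xi(\Xi)$ be a longest row, so that $|\xi(\Xi)|\ge|\Xi|/\sqrt d$.

The variable $\langle\Xi,G(Z(T)-Z(T'))\rangle$ is a centered Gaussian with variance at least $\gamma^2\|(Z(T)-Z(T'))\xi(\Xi)\|^2$. Its characteristic function is positive. After expanding the square, we may therefore add the pairs that lie in no common $Q$. This gives

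$$\mathbb E_G\sum_Q\Big|\frac1{|\mathcal T|}\sum_{T\in Q}e^{-\mathrm i\langle\Xi,GZ(T)\rangle}\Big|^2\le K(\xi(\Xi)).\tag{6}$$

Fourier inversion and Cauchy–Schwarz give

$$\|F\|_{C^1}^2\le C\int(1+|\Xi|)^{m+3}|\widehat F(\Xi)|^2\,d\Xi.$$

So the expectation in the lemma is at most

$$C\int(1+|\Xi|)^{m+3}\,|\widehat\varphi(\varepsilon_0\Xi)|^2\,K(\xi(\Xi))\,d\Xi.$$

This quantity does not depend on the collection. Since $p\ge2m+5$, Lemma A.4 bounds its expectation on $\mathcal G$ by $C+C\chi\varepsilon_0^{-2m-3}\le C$. Apply Markov's inequality. ∎

**Lemma A.6.** *Let $\mathcal T$ be $\mathcal V$ or $\mathcal A$, and let $Q$ be its set of stable trees. It is likely that $F_Q\ge c$ on some ball of radius $c$.*

*Proof.* We have $\mathbb E_\Pi|\Pi Z(T)|^2\le dY_L^2$, and it is likely that $Y_L\le C$. By Markov's inequality, it is likely that $|\Pi Z(T)|\le C$ for three quarters of the family. By Lemma A.2, $F_Q$ then has mass at least $1/4$ in a ball of bounded radius. So it is at least a positive constant somewhere. By Lemma A.5 and Markov's inequality, it is also likely that $\sup|\nabla F_Q|\le C$. ∎

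### A.4 Proof of Theorem 3.1

**Stage 1: A programmable neuron.** Condition on the layers below $h$ and on $A^1_h$. It is likely that Lemma A.5 applies to $\mathcal U$, that half of $\mathcal U$ is stable, and that $Y_h,|A^1_h|\le C$. Assume these properties.

Partition the stable trees into cells $Q$, within each of which $\|Z(U)-Z(U')\|\le\rho$. By the volume bound, $(C/\rho)^{d_h(d+1)}\le h^{Ch}$ cells suffice.

If expert $1$ of layer $h$ carries a stable tree $U$, its $i$-th preactivation is $\alpha_i(U)\hat x$, where

$$\alpha_i(U)=(E^1_h)_i+w_iZ(U)\in\mathbb R^{d+1}.$$

Fix $i$. Form the functions $F_Q$ with $G=w_i$, and translate them by $(E^1_h)_i$ so that they describe the points $\alpha_i(U)$. Translation preserves their $C^1$ norms. Let $F=\sum_QF_Q$.

Each $\alpha_i(U)$ is a centered Gaussian with bounded covariance. Hence $\mathbb P(|\alpha_i(U)|\le\varepsilon_0/2)\ge c\varepsilon_0^{d+1}$, which gives $\mathbb EF(0)\ge c$. Lemma A.5, applied to the single set of all stable trees, gives $\mathbb EF(0)^2\le C$. By Paley–Zygmund, $F(0)\ge c$ with probability at least some constant $2c'>0$.

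Lemma A.5, applied to the cells, gives $\max_Q\|F_Q\|_{C^1}\le C$ except with probability $c'$. So with probability at least $c'$, some cell has both $F_Q(0)\ge ch^{-Ch}$ and bounded gradient. Put $R=h^{-C_1h}$, where $C_1$ is a large constant. This cell satisfies:

$$\text{for every }|a|\le R\text{ there is }U\in Q\text{ with }|\alpha_i(U)-a|\le\varepsilon_0.\tag{7}$$

The rows are conditionally independent. Hence some row succeeds with probability at least $1-(1-c')^{d_{h+1}}=1-o(1)$.

We also need the other coordinates to keep their signs. For each successful row $i$, choose a cell $Q_i$ satisfying (7) and a tree $U_i\in Q_i$, using only the randomness of that row.

Under (R1) and (3), as $(U,x)$ ranges over $Q_i\times X$, each preactivation of expert $1$ stays within $2\rho\sqrt{d_{h+1}}$ of its value at $(U_i,0)$. For a row $i'\ne i$, that value has conditional density at most $1/2$. A union bound over all pairs $(i,i')$ bounds the probability of a sign change by $2\rho\,d_{h+1}^{5/2}=o(1)$.

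Fix a successful row $i$, and write $Q=Q_i$, $U^*=U_i$ and $\alpha=\alpha_i$. For $U\in Q$, define a tree $\widetilde U$ of height $h+1$ as follows. Its root selects $[f]$, expert $1$ carries $U$, and the other experts carry plain trees. It is likely that the plain tree of height $h+1$ is stable, in which case those other experts contribute a fixed affine map. Therefore, on $X$,

$$z(\widetilde U,x)=M_U\hat x+e_i\,\sigma(\alpha(U)\hat x)\tag{8}$$

for matrices $M_U$. Moreover,

$$\|M_U-M_{U^*}\|\le\rho,\qquad\|z(\widetilde U,0)-z(\widetilde U^*,0)\|\le\rho.\tag{9}$$

All these choices are independent of the layers above $h$ and of $\Pi$.

**Stage 2: A linear upper tree.** Under expert $1$ of the root, build a *main branch* whose nodes select $[f]$ in layers $h+1,\dots,L-2$. It ends in $f^{L-h-2}$ slots. Each slot $\pi$ will hold a tree $\widetilde U_\pi$ with $U_\pi\in Q$.

Define reference values

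$$z^*_{h+1}=z(\widetilde U^*,0),\qquad z^*_{\ell+1}=\sum_{n\le f}\sigma(b^n_\ell+W_\ell z^*_\ell).$$

Let $D^n_\ell$ be the corresponding activation masks.

By (9) and (R1), for every filling of the slots, the value at $x=0$ of each height-$\ell$ subtree is within $2^{-(\ell-h-1)}\rho$ of $z^*_\ell$. Under (3), a scalar preactivation in layer $\ell$ therefore differs from its reference value by at most

$$\sqrt{d_{\ell+1}}\,\big(2^{-(\ell-h-1)}\rho+\eta L^2\big).$$

The reference preactivations have bounded densities. The probability that one of them is this close to zero is at most

$$\sum_{\ell=h+1}^{L-1}f\,d_{\ell+1}^{3/2}\big(2^{-(\ell-h-1)}\rho+\eta L^2\big)\le Ch^{3/2}\rho+C\eta L^{9/2}=o(1).$$

So it is likely that the masks are $D^n_\ell$ for all fillings and all tokens. The contribution of expert $1$ at the root is then a fixed affine function plus

$$\sum_\pi J_\pi\,z(\widetilde U_\pi,x),\qquad J_\pi=D^1_{L-1}W_{L-1}\,D^{\pi_{L-2}}_{L-2}W_{L-2}\cdots D^{\pi_{h+1}}_{h+1}W_{h+1}.\tag{10}$$

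By (R1), $\sum_\pi\|J_\pi\|\le2^{-(L-h-1)}$. It is likely that $|\Pi|\le C$. For any vectors or matrices $Z_\pi$, we then have

$$\sum_\pi|\Pi J_\pi Z_\pi|\le C\sqrt{d_L}\,2^{-(L-h-1)}\max_\pi\|Z_\pi\|\le C\sqrt h\,\max_\pi\|Z_\pi\|.\tag{11}$$

**Stage 3: All output directions.** Put $v_\pi=J_\pi e_i$ and $\mu=(\gamma/4)^L/\sqrt{d_L}$. Group together slots that differ only in layers $L-1-q,\dots,L-2$. There are at least $2N$ groups, each with $f^q$ slots. Call a group *good* if

$$\text{for every }|u|\le1,\quad \mu u=\sum_{\pi\text{ in the group}}\theta_\pi\,\Pi v_\pi\quad\text{for some }\theta_\pi\in[0,1].\tag{12}$$

We show that, for a fixed group, the probability that the earlier likely events hold and the group is not good is at most $\delta+o(1)$. By Markov's inequality, it is then likely that at least $N$ groups are good.

Expose the layers in order. At layer $\ell$ we may assume $\|z^*_\ell\|\le8f$, by (R3). Let $v,v'$ be unit vectors determined by the lower layers. For one coordinate, let $w$ be its row of $W_\ell$, and let $\mathbf 1_n$ be its entry in the mask $D^n_\ell$. Negating $w$ and the biases preserves their law and almost surely flips $\mathbf 1_n$. Hence

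$$\mathbb P(\mathbf 1_n=1,\ |wv|\ge\gamma/2)>0.3,\qquad\mathbb E[(wv)(wv')\mathbf 1_n]=\tfrac{\gamma^2}2\langle v,v'\rangle.\tag{13}$$

The first relation and Chernoff's bound give $\|D^n_\ell W_\ell v\|\ge\gamma/4$, except with probability $e^{-cd_{\ell+1}}$. Sum over $\ell>h$ and over the slots of the group. With failure probability $o(1)$, all of them satisfy $\|v_\pi\|\ge\mu$.

Now let $n\ne n'$. By (2), the events $|wv|\ge\gamma/2$ and $|wz^*_\ell|\le1$ hold together with probability at least $1/2$. Given such a row $w$, the biases make $\mathbf 1_n=1$ and $\mathbf 1_{n'}=0$ with probability at least $\Phi_1^2$. With $c_1=\Phi_1^2/8$, it follows that $\mathbb E[(wv)^2\mathbf 1_n\mathbf 1_{n'}]\le\gamma^2(\frac12-c_1)$. Cauchy–Schwarz gives

$$\big|\mathbb E[(wv)(wv')\mathbf 1_n\mathbf 1_{n'}]\big|\le\gamma^2(\tfrac12-c_1).\tag{14}$$

In the top $q+1$ layers, each relevant inner product is an average of at least $cL$ independent terms of bounded variance. There are boundedly many such inner products. By Chebyshev's inequality, with failure probability $o(1)$ they are all within $o(1)$ of their conditional means.

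By (13), applying the same mask to two vectors changes their cosine by $o(1)$. By (14), applying different masks makes the cosine at most $1-2c_1+o(1)$. For two distinct slots in the group, consider the highest layer at which they differ. We conclude that their vectors $v_\pi$ have cosine at most $1-c_1$.

Finally expose $\Pi$. The vectors $g_\pi=\Pi v_\pi/\|v_\pi\|$ are standard Gaussians in $\mathbb R^d$. For a fixed unit vector $u$, the $f^q$ variables $u\cdot g_\pi$ have pairwise $L^2$ distances at least $\sqrt{2c_1}$. Sudakov's bound and concentration give $\max_\pi u\cdot g_\pi\ge c_2\sqrt q$, except with probability $e^{-cq}$. A union bound gives $\max_\pi|g_\pi|\le C_2\sqrt q$, except with probability $e^{-q}$.

Apply the first estimate on a net of the unit sphere with mesh $c_2/(2C_2)$. The size of this net does not depend on $q$. Except with probability $Ce^{-cq}$, we obtain

$$\max_\pi u\cdot g_\pi\ge c_2\sqrt q/2\quad\text{for every unit vector }u.$$

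These constants depend only on $d$ and $f$. Fix $q$ so that the failure probability is at most $\delta$ and $c_2\sqrt q/2\ge1$. The convex hull of the $g_\pi$ then contains the unit ball. Since $\|v_\pi\|\ge\mu$, this proves (12).

**Stage 4: Assembly and cancellation.** By Lemma A.6, it is likely that there is a ball of radius $c$, with center $H_*$, each point of which is within $\varepsilon_0$ of $\Pi Z(V)$ for some stable $V\in\mathcal V$. Assume this and all the earlier likely events. None of them depends on the target.

Let $g(x)=\sum_{j\le N}u_j\sigma(a_j\cdot(1,x))$ belong to $\mathcal E_N$, and write $a_j=(a_{j0},a'_j)$. Put $\tilde a_j=R(\eta a_{j0},a'_j)$. Then

$$|\tilde a_j|\le R,\qquad \tilde a_j\hat x=R\eta\,a_j\cdot(1,x).$$

Assign a different good group to each $j$, and take the coefficients $\theta_\pi$ given by (12) for $u=u_j$. For each slot of this group, use (7) to choose $U_\pi\in Q$ with $|\alpha(U_\pi)-\theta_\pi\tilde a_j|\le\varepsilon_0$. For every unused slot, choose $U_\pi\in Q$ with $|\alpha(U_\pi)|\le\varepsilon_0$.

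By (11), $\sum_\pi|\Pi v_\pi|\le C$. Since ReLU is positively homogeneous and $1$-Lipschitz,

$$\Big|\sum_\pi\Pi v_\pi\,\sigma(\alpha(U_\pi)\hat x)-\mu R\eta\,g(x)\Big|\le C\varepsilon_0\qquad(x\in X).\tag{15}$$

By (8) and (10), the only other term that depends on the filling is $H\hat x$, where

$$H=\sum_\pi\Pi J_\pi(M_{U_\pi}-M_{U^*}).$$

By (9) and (11), $|H|\le C\sqrt h\,\rho=o(1)$. Hence some stable $V\in\mathcal V$ satisfies

$$|\Pi Z(V)-(H_*-H)|\le\varepsilon_0.$$

Obtain $T_g$ from $V$ by replacing the plain tree under expert $1$ with the filled main branch. The removed contribution is an affine function independent of $V$. Thus there is a matrix $H_1$, independent of $g$, such that

$$\big|\Pi z(T_g,x)-H_1\hat x-\mu R\eta\,g(x)\big|\le C\varepsilon_0\qquad(x\in X).$$

Let $T_0$ be the tree constructed for $g=0$, and set $\lambda=(\mu R\eta)^{-1}$. Subtracting the estimates for $g$ and for $0$ gives

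$$\|S_{T_g}-S_{T_0}-g\|_\infty\le C\lambda\varepsilon_0.$$

We have $\log\lambda\le C(L+h\log h)$, so $\lambda\le L^{CL}$. Also $\varepsilon_0\le e^{-c\nu}$ and $h\log h=o(\nu)$.

So far we have used only $\nu\ge L$. If $L$ and $\nu/L$ exceed a sufficiently large constant, the error is at most $e^{-c\nu/2}$. Since $\log\Gamma\le f^L\log\binom sf$, this is at most $\Gamma^{-c'/N}$ for a constant $c'>0$. ∎

### A.5 Proof of Theorem 3.3

Take $\mathcal T=\mathcal A$, and let $Q$ be its set of stable trees. By Lemma A.6, it is likely that $F^{\varepsilon_0}_Q\ge c$ on a ball $\mathcal B$ of radius $c$.

Let $\varepsilon=C_3\Gamma^{-1/m_0}$, where $C_3$ is a constant. For large $L$ we have $\varepsilon\le\varepsilon_0$. The function $\psi(\Xi)=\widehat\varphi(\varepsilon\Xi)-\widehat\varphi(\varepsilon_0\Xi)$ satisfies

$$|\psi(\Xi)|\le\varepsilon_0|\Xi|,\qquad\int|\psi|^2\le C\varepsilon^{-m_0}.$$

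Plancherel's theorem, (6) and Lemma A.4 give

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|F^\varepsilon_Q-F^{\varepsilon_0}_Q\|_{L^2}^2\big]\le C\int|\psi|^2\big((1+|\Xi|)^{1-p}+\Gamma^{-1}\big)\,d\Xi\le C\big(\varepsilon_0^2+C_3^{-m_0}\big).$$

By Markov's inequality, it is likely that the squared norm itself obeys this bound, with a larger $C$ independent of $C_3$.

At a point of $\mathcal B$ where $F^\varepsilon_Q$ vanishes, the two functions differ by at least $c$. Such points therefore have volume at most $C(\varepsilon_0^2+C_3^{-m_0})$. For large $C_3$ and $L$, this is at most $\delta\operatorname{vol}(\mathcal B)$.

Every other point of $\mathcal B$ is within $\varepsilon$ of $\Pi Z(T)$ for a stable tree $T$. That tree computes $S_T(x)=\Pi Z(T)\hat x$. ∎

### A.6 Proofs of the Remaining Statements

**Proof of Proposition 3.2.** Let $\tau_j=(j-1)/N$. For $\theta\in[-1,1]^N$, put

$$g_\theta(x)=e_1\sum_{j=1}^N\theta_j\,\sigma\big((x_1-\tau_j)/2\big)\in\mathcal E_N.$$

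Along the first axis, its second difference at $\tau_j$ with step $1/N$ is $\theta_je_1/(2N)$. Hence $\max_j|\theta_j-\theta'_j|\le8N\|g_\theta-g_{\theta'}\|_\infty$.

The parameters served by one function at accuracy $\varepsilon$ thus lie in a cube of side $16N\varepsilon$. Comparing volumes gives $\Gamma(16N\varepsilon)^N\ge2^N$. Finally, $8N\le8f^L\le\Gamma^{1/N}$ when $f^L/N\ge CL$ and $C$ is large. ∎

**Proof of Proposition 3.4.** Let $k=\lfloor(9\varepsilon)^{-1/2}\rfloor$, which we may assume is positive, and let $\tau_j=(j-1)/k$. The functions $g_j(x)=e_1\sigma((x_1-\tau_j)/2)$ lie in $\mathcal E_1$ for $0\le j\le k+1$.

For $1\le j\le k$, the function $2k(g_{j-1}-2g_j+g_{j+1})$ equals $e_1$ at $\tau_je_1$ and vanishes at the other grid points. It is within $8k\varepsilon$ of the span. Evaluate the first coordinates of these $k$ approximants at $\tau_1e_1,\dots,\tau_ke_1$. The resulting matrix differs from the identity by at most $8k^2\varepsilon<1$ in spectral norm. It is invertible, so $M\ge k$.

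For the consequence, a span that approximates every $S_T$ within $\Gamma^{-c}$ approximates all of $\mathcal E_1$ within $3\Gamma^{-c}$. ∎

**Proof of Corollary 3.5.** We use Corollary 2.4(3) of Yang and Zhou [15]. For $\alpha<(d+3)/2$, every $g\in\mathcal H^\alpha$ is uniformly within $CN^{-\alpha/d}$ of a function $\sum_{j\le N}\theta_j\sigma(a_j\cdot(1,x))$ with $|a_j|=1$ and $\sum_j|\theta_j|\le M$, where $M=N^{(d+3-2\alpha)/(2d)}$.

Apply Theorem 3.1 with $N=\lfloor f^L/(C'L)\rfloor$, and multiply $\lambda$ by $M$. For large $C'$, the additional error $M\Gamma^{-c/N}$ is at most $N^{-\alpha/d}$. Since $N=\Theta(\log\Gamma/\log\log\Gamma)$, the upper bound follows.

The lower bound holds because every uniform $\varepsilon$-cover of $\mathcal H^\alpha$ has at least $\exp(c\varepsilon^{-d/\alpha})$ elements for small $\varepsilon$ [16]. ∎

**Proof of Proposition 3.6.**

1. Every tree computes an affine function. The second difference of $\sigma(x_1)$ at $0$ with step $1$ equals $1$, so its distance from every affine function is at least $1/4$.

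2. There are $s^L$ routings. Apply the first part of Proposition 3.2.

3. Absorb the scales into the weights, so that there are a constant number $k$ of weights. Fix the token $e_1$. Once the tree and its activation masks are fixed, the first output coordinate is a polynomial in these weights. It has degree at most $L+2$ and nonnegative integer coefficients at most $C^L$. The number of such polynomials is at most $(C^L+1)^{(L+3)^k}\le\exp(L^{C'})$. This bounds the number of output values, and centering only translates them. The targets $\theta\sigma(x_1)e_1$ take every value $\theta\in[-1,1]$ in that coordinate. Accuracy $\varepsilon$ therefore requires at least $1/\varepsilon$ values. ∎

## Appendix B: Limitations

As in the theoretical analysis of [1], we assume an ideal router and binary gates. The information about the target is stored in the tree, which takes $\Theta(N\log(1/\varepsilon))$ bits to specify. The savings are in weights and depth; Proposition 3.2 rules out savings in description length. We do not show that gradient descent finds these trees.

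The results are asymptotic in $L$ for fixed $d$, and the constants may grow very quickly with $d$. They give no useful guarantee at the depths tested in [1]. The proof also uses a small constant $\gamma$, the scales $\eta$ and $\lambda$, and exact arithmetic. It remains open whether the law holds at standard initialization scales, or with polynomial dependence on the token dimension.
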